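\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\strong}{\boxtimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}

\title{Simplifying Recursive Constructions for\\ the Shannon Capacity of $C_7$ by a Parity Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tandon proved that $\Theta(C_7)\ge 3.25883262\ldots$ by constructing an
independent set in $C_7^{\strong 500}$. His proof combines a heterogeneous
version of Gao's product with computer-generated neighborhood counts in
dimensions up to $30$ and with the multi-gadget framework of Buys, Polak, and
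Zuiddam (BPZ). We give a short proof that needs neither the counts nor the
framework. It uses one binary product rule, which we prove in full, and the
formula for the number of words with an odd number of marked letters. The only
quoted input is the five-dimensional configuration from which Gao's recursion
starts, and the remaining arithmetic can be checked with a pocket calculator.
The resulting independent set lies in the same dimension as Tandon's and is
slightly larger.
\end{abstract}

\section{Introduction}

A zero-error code is a set of input words of which no two can produce the same
channel output. Shannon~\cite{Shannon} described such codes by a graph $G$
whose edges join the input symbols that the receiver may confuse. Codes of
length $d$ are then the independent sets of the strong power $G^{\strong d}$,
and their best growth rate is the Shannon capacity
$\Theta(G)=\sup_{d\ge1}\alpha(G^{\strong d})^{1/d}$, where $\alpha$ denotes
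the independence number.

\paragraph{The seven-cycle.}
Lov\'asz~\cite{Lovasz} showed that $\Theta(C_5)=\sqrt5$. For $C_7$, his method
gives the upper bound $3.31766720\ldots$, and the exact capacity is unknown.

\paragraph{Overview of progress on lower bounds for $C_7$.}
The bounds in Table~\ref{tab:progress} all start from the $367$-word code of
Polak and Schrijver~\cite{PS}. Itty et al.~\cite{Itty} gained $64$ words over
its Cartesian square, and Gao~\cite{Gao} turned their construction into a
product that can be iterated. BPZ improved the base of this
recursion~\cite{BPZ} and later introduced rules with more than two
inputs~\cite{BPZrepo}. Tandon~\cite{Tandon} enlarged the auxiliary sets in
Gao's product and fed the resulting \emph{heterogeneous} gadgets into the BPZ
rules.

More recently, Pulikkoonattu~\cite{Pul}, building on a matching framework of
Abdul-Hadi, has proposed the larger bound $3.25885212\ldots$. That argument
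uses extensive computation and is stated conditionally on a counting estimate.
Our aim here is a simple proof of Tandon's theorem, and we do not claim a
record.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llrl@{}}
\toprule
Authors & Construction & Dimension & $\Theta(C_7)\ge$\\
\midrule
Polak and Schrijver~\cite{PS} & Circular graphs and search & $5$ & $3.2578659$\\
Itty et al.~\cite{Itty} & Modified Cartesian square & $10$ & $3.2580207$\\
Gao~\cite{Gao} & Binary recursion & $200$ & $3.2587891$\\
BPZ~\cite{BPZ} & Improved base gadget & $200$ & $3.2588053$\\
BPZ~\cite{BPZrepo} & Multi-gadget rules & $500$ & $3.2588279$\\
Tandon~\cite{Tandon} & Heterogeneity and multi-gadget rules & $500$ & $3.2588326$\\
\midrule
Theorem~\ref{thm:main} & One binary rule and a parity count & $250$ & $3.2588327$\\
\bottomrule
\end{tabular}
\caption{Lower bounds derived from the $367$-word code (decimals truncated).}
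\label{tab:progress}
\end{table}

\paragraph{Our contribution and organization of the paper.}
Beyond the base gadget and ordinary Gao products, the proof in~\cite{Tandon}
uses nine heterogeneous products, four computer certificates in dimensions
$10$, $15$, $15$ and $30$, a ternary rule with $45$ words, and a terminal code
with $49$ words. We use three heterogeneous products and none of the other
ingredients.

Two observations make this possible. First, the certificates count the words
of a transformed code that avoid a certain neighborhood. A large family of
such words can be recognized by parity alone and counted in closed form.
Second, this family already suffices for binary products to pass Tandon's
bound, provided they are arranged in a suitably unbalanced tree. The product
rule is due to Gao and Tandon, and the use of a transformed code is due to
Tandon. Our contributions are the parity count and the tree.

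Section~\ref{sec:background} defines gadgets and constructs the base gadget.
Section~\ref{sec:product} proves the product rule and the parity count.
Section~\ref{sec:main} proves the main theorem.

\section{Problem Statement and Background}\label{sec:background}

\subsection{Separated sets and gadgets}

Two vertices of a graph are \emph{confusable} if they are equal or adjacent.
In a strong product, two vertices are confusable exactly when they are
confusable in every coordinate. For $C_7^{\strong d}$, whose vertex set is
$\mathbb Z_7^d$, this means that all coordinates differ by $0$ or $\pm1$.

Sets $S$ and $S'$ are \emph{separated}, written $S\perp S'$, if no vertex of
$S$ is confusable with a vertex of $S'$. Separated sets are disjoint, and a
union of pairwise separated independent sets is independent.

We use Gao's gadgets in a form that records only separation relations, as
in~\cite{BPZrepo}.

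\begin{definition}[Gadget and profile]
A \emph{gadget} in a graph consists of six independent sets
$B,P^+,P^-,X^0,X^+,X^-$ with $|P^+|=|P^-|$ such that, for both signs $\eps$,
\begin{itemize}
\item[(G1)] $B\perp P^\eps$;
\item[(G2)] $X^0$, $X^+$ and $X^-$ are pairwise separated;
\item[(G3)] $P^\eps\perp X^0\cup X^{-\eps}$.
\end{itemize}
The words of $X^0$ are \emph{neutral}, and those of $X^*=X^+\cup X^-$ are
\emph{marked}. The \emph{profile} of the gadget is
\[
(b,t,o,x)=\bigl(|B|,\ |P^+|,\ |X^0|,\ |X^*|\bigr).
\]
Its \emph{main code} $I=B\cup P^+$ and its \emph{auxiliary set}
$X=X^0\cup X^*$ are independent sets of sizes $b+t$ and $o+x$.
\end{definition}

\subsection{The five-dimensional base gadget}

We write elements of $\mathbb Z_7^5$ as strings of five digits. Let $I_0$ be
the independent set of size $367$ listed in the appendix of~\cite{PS}. Itty et
al.~\cite[Section~3.1]{Itty} introduced the words
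\[
\begin{array}{c|cccccccc}
j&0&1&2&3&4&5&6&7\\ \hline
r_j&13446&34035&53134&44616&60645&03565&64340&64532\\
q_j&23546&24635&53235&54606&61655&63505&64246&65531
\end{array}
\]
together with their partition into
\[
P_1^+=\{r_0,q_1,q_2,q_3,q_4,r_5,r_6,q_7\},\qquad
P_1^-=\{q_0,r_1,r_2,r_3,r_4,q_5,q_6,r_7\},
\]
and the automorphism
\[
T(w_0,w_1,w_2,w_3,w_4)=(2-w_1,\ w_3,\ w_0,\ 2-w_2,\ w_4)
\]
of $C_7^{\strong5}$. The following finite statement was verified by computer
in~\cite{Gao} and is also recorded in~\cite[Section~2.4.1]{Tandon}. It is the
only result that our proof quotes.

\begin{proposition}[Base configuration~\cite{PS,Itty,Gao}]\label{prop:data}
\leavevmode
\begin{itemize}
\item[(a)] For each $j$, we have $r_j\in I_0$, and $r_j$ is the only word of
$I_0$ confusable with $q_j$.
\item[(b)] The sets $P_1^+$ and $P_1^-$ are independent.
\item[(c)] Let $\widetilde X$ be obtained from $T(I_0)$ by replacing
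$T(r_4)=24635$ with $T(q_4)=15635$. Of its $367$ words, $321$ are confusable
with neither $P_1^+$ nor $P_1^-$, and each of the other $46$ is confusable
with exactly one of these two sets.
\end{itemize}
\end{proposition}

BPZ~\cite{BPZ} raised the number $321$ to $322$. We obtain the same
improvement by one explicit exchange, because we also need to know how the
auxiliary set is related to $T(I_0)$. Put
$B_1=I_0\setminus\{r_0,\ldots,r_7\}$.

\begin{lemma}[Base gadget]\label{lem:base}
The sets $B_1,P_1^+,P_1^-$ extend to a gadget $\G_1$ in $C_7^{\strong5}$ with
profile $(359,8,322,45)$. Its auxiliary set $X_1$ contains $T(B_1)$, and at
least $39$ words of $T(B_1)$ are marked.
\end{lemma}

\begin{proof}
Part~(a) and the independence of $I_0$ give (G1). Let
\[
X_1=T\bigl((I_0\setminus\{r_4,r_7\})\cup\{q_4,q_7\}\bigr).
\]
This set contains $T(B_1)$. It is independent by~(a) and~(b), since
$q_4,q_7\in P_1^+$. It differs from $\widetilde X$ only in having $T(q_7)$ in
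place of $T(r_7)$. We compare three words with the sixteen words $r_j,q_j$.
\begin{itemize}
\item $T(r_7)=53642$ is confusable with $r_7=64532$.
\item $T(q_7)=43641$ is confusable with none of them, because all those
beginning with $3$, $4$ or $5$ end with $4$, $5$ or $6$.
\item $T(r_3)=51436$ is confusable with none of them. Only $r_4$ and $q_4$
have second digit in $\{0,1,2\}$, and both have third digit $6$.
\end{itemize}
Let $X_1^\eps$ consist of the words of $X_1$ confusable with a word of
$P_1^\eps$, and let $X_1^0$ consist of the remaining words. By~(c) and the
first two comparisons, these three sets partition $X_1$, and $|X_1^0|=322$.
This gives (G2), (G3) and the profile.

The eight words of $X_1\setminus T(B_1)$ include the neutral words $T(q_7)$
and $T(r_3)$. Hence at most six of the $45$ marked words lie outside $T(B_1)$.
\end{proof}

\section{Heterogeneous Products and the Parity Count}\label{sec:product}

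\subsection{The product rule}

In Gao's product, the new auxiliary set is the Cartesian product of the old
ones. Tandon observed that a marked word of one factor can instead be paired
with an arbitrary independent set $J$ of the other. The next lemma is a
variant of the special case of~\cite[Theorem~1]{Tandon} that uses a single
such set.

\begin{lemma}[Product rule]\label{lem:product}
Let $\G_L$ and $\G_R$ be gadgets in graphs $G_L$ and $G_R$. Let $J$ be an
independent set in $G_R$, and let $Q\subseteq J$ satisfy $Q\perp X_R^0$. Then
\begin{align*}
B&=(B_L\times B_R)\ \cup\ \bigcup_{\eps}(P_L^\eps\times X_R^\eps)\ \cup\
\bigcup_{\eps}(X_L^\eps\times P_R^{-\eps}),\\
P^\eps&=(P_L^\eps\times X_R^0)\cup(X_L^0\times P_R^\eps),\\
X^0&=(X_L^0\times X_R^0)\cup(X_L^*\times Q),\\
X^\eps&=(X_L^0\times X_R^\eps)\cup\bigl(X_L^\eps\times(J\setminus Q)\bigr)
\end{align*}
form a gadget in $G_L\strong G_R$, denoted by
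$\operatorname{Prod}(\G_L,\G_R;J,Q)$. Its profile is given by
\begin{equation}\label{eq:profile}
\begin{aligned}
b&=b_Lb_R+t_Lx_R+x_Lt_R, &\qquad o&=o_Lo_R+x_L|Q|,\\
t&=t_Lo_R+o_Lt_R, & x&=o_Lx_R+x_L|J\setminus Q|.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Each Cartesian product above is independent. Two Cartesian products are
separated whenever their left factors or their right factors are separated.

\emph{Independence of $B$.} By (G1), $B_L\times B_R$ is separated from the
other four pieces. By (G2), the two pieces $P_L^\eps\times X_R^\eps$ are
separated on the right, and the two pieces $X_L^\eps\times P_R^{-\eps}$ are
separated on the left. By (G3), $P_L^\eps\times X_R^\eps$ and
$X_L^\eta\times P_R^{-\eta}$ are separated on the left if $\eta=-\eps$, and on
the right if $\eta=\eps$.

\emph{Independence of $P^\eps$, and} (G1). The two pieces of $P^\eps$ are
separated because $P_L^\eps\perp X_L^0$. The piece $P_L^\eps\times X_R^0$ is
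separated from $B_L\times B_R$ on the left. It is separated from the other
pieces of $B$ on the right, since $X_R^0$ is separated from $X_R^\pm$ and from
$P_R^\pm$. Exchanging left and right gives the same conclusion for
$X_L^0\times P_R^\eps$.

\emph{Independence of $X^0,X^+,X^-$, and} (G2). These three sets partition
$(X_L^0\times X_R)\cup(X_L^*\times J)$, which is independent because
$X_L^0\perp X_L^*$.

\emph{Condition} (G3). The set $X^0\cup X^{-\eps}$ is the union of
\[
Z_1=X_L^0\times(X_R^0\cup X_R^{-\eps}),\qquad
Z_2=X_L^{-\eps}\times J,\qquad
Z_3=X_L^{\eps}\times Q.
\]
The piece $P_L^\eps\times X_R^0$ is separated from $Z_1$ and $Z_2$ on the
left, and from $Z_3$ on the right. The piece $X_L^0\times P_R^\eps$ is
separated from $Z_1$ on the right, and from $Z_2$ and $Z_3$ on the left.

All the unions in the statement are disjoint, which gives~\eqref{eq:profile}.
\end{proof}

The choice $J=X_R$, $Q=X_R^*$ is always allowed, and we call it the
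\emph{ordinary product}. Up to the naming of signs, it is Gao's product. Its
auxiliary set is $X_L\times X_R$, and a pair is marked exactly when one of its
entries is marked and the other is neutral.

\subsection{Counting by parity}

To benefit from Lemma~\ref{lem:product}, we want a set $J$ larger than $X_R$
that still contains many words separated from $X_R^0$. We now find one when
$\G_R$ is built from ordinary products.

For $n\ge2$, let $\G_n$ be the ordinary product of $\G_{\lfloor n/2\rfloor}$
and $\G_{\lceil n/2\rceil}$. The subscript counts blocks of five coordinates,
so $\G_n$ lies in $C_7^{\strong5n}$. We attach the same subscript to its sets
and parameters. By induction,
\begin{equation}\label{eq:parity}
\begin{gathered}
B_n\supseteq B_1^{\times n},\qquad X_n=X_1^{\times n},\\
X_n^0=\{w\in X_1^{\times n}: w\text{ has an even number of marked blocks}\}.
\end{gathered}
\end{equation}
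If $m$ letters of an alphabet of size $s$ are marked, the binomial theorem
shows that exactly
\begin{equation}\label{eq:odd}
\tfrac12\bigl(s^n-(s-2m)^n\bigr)
\end{equation}
words of length $n$ have an odd number of marked letters. Therefore
\begin{equation}\label{eq:closed}
x_n=\frac{367^n-277^n}{2},\qquad o_n=\frac{367^n+277^n}{2},\qquad
t_n=\frac{8}{45}\,x_n.
\end{equation}
The last identity holds for $n=1$. It is preserved because ordinary products
satisfy both $t=t_Lo_R+o_Lt_R$ and $x=x_Lo_R+o_Lx_R$.

Following~\cite{Tandon}, apply $T$ to every block of the main code and put
$J_n=T^{\times n}(I_n)$. This is an independent set of size $b_n+t_n$.

\begin{lemma}[Parity count]\label{lem:count}
For every $n\ge1$, there is a set $Q_n\subseteq J_n$ with $Q_n\perp X_n^0$ and
\[
|Q_n|=\frac{359^n-281^n}{2}.
\]
\end{lemma}

\begin{proof}
Let $Y=T(B_1)$. By~\eqref{eq:parity} and Lemma~\ref{lem:base}, the set
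$Y^{\times n}$ is contained in both $J_n$ and $X_n$. Its words with an odd
number of marked blocks lie in $X_n^*$, so they are separated from $X_n^0$.
The alphabet $Y$ has $359$ letters, of which $m$ are marked for some
$39\le m\le45$. Thus $0<359-2m\le281$, and by~\eqref{eq:odd} there are at
least $(359^n-281^n)/2$ such words. Choose exactly this many.
\end{proof}

\section{The Lower Bound for $C_7$}\label{sec:main}

\paragraph{Overview of our construction.}
We combine four ordinary gadgets by three heterogeneous products:
\begin{equation}\label{eq:tree}
\begin{aligned}
\mathcal U&=\operatorname{Prod}(\G_3,\G_7;\,J_7,Q_7)
&&\text{in } C_7^{\strong50},\\
\mathcal V&=\operatorname{Prod}(\G_5,\G_{10};\,J_{10},Q_{10})
&&\text{in } C_7^{\strong75},\\
\mathcal W&=\operatorname{Prod}(\mathcal U,\mathcal V;\,I_{\mathcal V},\varnothing)
&&\text{in } C_7^{\strong125}.
\end{aligned}
\end{equation}
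Here $I_{\mathcal V}$ is the main code of $\mathcal V$. The hypothesis on $Q$
holds by Lemma~\ref{lem:count} in the first two products, and trivially in the
third. Our code is the main code of the ordinary product of $\mathcal W$ with
itself.

Let $M_\star=3.39646729\ldots\times10^{256}$ be the $257$-digit integer in
Tandon's main theorem~\cite[Theorem~2]{Tandon}.

\begin{theorem}\label{thm:main}
We have $\alpha(C_7^{\strong250})>1.077\cdot367^{50}$. Consequently,
$C_7^{\strong500}$ contains an independent set of cardinality $M_\star$, and
\[
\Theta(C_7)>M_\star^{1/500}=3.2588326203\ldots.
\]
\end{theorem}

\begin{proof}
We \emph{normalize} the size of a set in $C_7^{\strong5n}$ by dividing it by
$367^n$. Each term in~\eqref{eq:profile} is a left size times a right size, so
these formulas also hold for normalized sizes.

\medskip\noindent\textbf{Step 1: The ordinary gadgets.}
Formula~\eqref{eq:closed} gives $t_n$, $o_n$ and $x_n$, and the first formula
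in~\eqref{eq:profile} gives $b_n$. For example,
\[
b_2=129601,\quad b_3=46990439,\quad b_4=17095029121,\quad
b_5=6235175428199.
\]
The normalized profiles, truncated to seven decimal places, are as follows.
\[
\begin{array}{lccccc}
\toprule
\text{Gadget}&\text{Inputs}&b&t&o&x\\
\midrule
\G_1&&0.9782016&0.0217983&0.8773841&0.1226158\\
\G_2&\G_1,\G_1&0.9622240&0.0382510&0.7848376&0.2151623\\
\G_3&\G_1,\G_2&0.9506295&0.0506690&0.7149864&0.2850135\\
\G_4&\G_2,\G_2&0.9423355&0.0600417&0.6622649&0.3377350\\
\G_5&\G_2,\G_3&0.9365228&0.0671160&0.6224724&0.3775275\\
\G_7&\G_3,\G_4&0.9300374&0.0764854&0.5697695&0.4302304\\
\G_{10}&\G_5,\G_5&0.9277512&0.0835557&0.5299990&0.4700009\\
\bottomrule
\end{array}
\]
Lemma~\ref{lem:count} and $|J_n|=b_n+t_n$ give the remaining normalized
inputs, truncated in the same way:
\[
\begin{array}{ccc}
\toprule
n&|Q_n|&|J_n\setminus Q_n|\\
\midrule
7&0.3513825&0.6551403\\
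10&0.3664774&0.6448294\\
\bottomrule
\end{array}
\]

\medskip\noindent\textbf{Step 2: The heterogeneous gadgets.}
The formulas~\eqref{eq:profile} involve only sums and products of nonnegative
numbers, so lower bounds on the inputs give lower bounds on the output. We
apply them along~\eqref{eq:tree} and round down after each product. This gives
the following lower bounds on the normalized profiles.
\[
\begin{array}{ccccc}
\toprule
\text{Gadget}&b&t&o&x\\
\midrule
\mathcal U&0.927719&0.083555&0.507526&0.494332\\
\mathcal V&0.931949&0.087582&0.468265&0.536003\\
\mathcal W&0.952667&0.083576&0.237656&0.776022\\
\bottomrule
\end{array}
\]
In the last row, $Q$ is empty, and $J\setminus Q=I_{\mathcal V}$ has
normalized size at least $0.931949+0.087582=1.019531$.

\medskip\noindent\textbf{Step 3: Final combinations.}
Let $(b,t,o,x)$ be the normalized profile of $\mathcal W$.
By~\eqref{eq:profile}, the ordinary product of two copies of $\mathcal W$ has
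a main code in $C_7^{\strong250}$ of normalized size
\[
b^2+2t(o+x)\ \ge\ 0.952667^2+2\cdot0.083576\cdot1.013678\ >\ 1.07701.
\]
This proves the first assertion.

Since $367^{10}>4.43262\times10^{25}$, we have
$367^{50}>1.7112\times10^{128}$. The code therefore has more than
$1.84296\times10^{128}$ words. Its Cartesian square is an independent set in
$C_7^{\strong500}$ of size greater than
\[
1.84296^2\times10^{256}>3.3965\times10^{256}>M_\star.
\]
Hence $\Theta(C_7)>M_\star^{1/500}$, and any $M_\star$ words of this square
form the required independent set.
\end{proof}

\begin{remark}[Intuition behind the construction]
The last product depends on $X_{\mathcal W}$ only through its size $o+x$. This
is why we can take $Q=\varnothing$ when forming $\mathcal W$. The neutral
words of $\mathcal U$ and $\mathcal V$ do matter, since they determine the
parameter $t$ of $\mathcal W$, and Lemma~\ref{lem:count} retains most of them.
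The splits $3+7$, $5+10$ and $10+15$ are unbalanced because a heterogeneous
product gains $x_L(|J|-|X_R|)$ auxiliary words over the ordinary one. At these
lengths, the relative excess of the main code over the auxiliary set is larger
in the longer factor, so we place that factor on the right.
\end{remark}

\section{Concluding Remarks and Open Problems}

Tandon's bound follows from the five-dimensional base configuration, one
binary rule and a parity count. Taking the $250$th root in
Theorem~\ref{thm:main} gives the slightly stronger estimate
$\Theta(C_7)>3.2588327$. We have not shown that the tree~\eqref{eq:tree} is
optimal.

The argument of Lemma~\ref{lem:count} applies to any gadget whose auxiliary
set contains an automorphic image of $B$. It would be interesting to know
which base gadgets for longer odd cycles have this property, and whether
binary products can replace the multi-gadget rules for those cycles as well.

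\end{document}
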